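# Optimal Quantization Zero Points and What It Costs to Find Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under round-to-nearest quantization, the best scale for $D$ weights can be found by a sweep, which takes near-linear time for data-free and diagonal objectives. Amboage et al., who introduced the data-aware sweep PiSO, propose extending it to asymmetric quantization. We study how much of its speed can survive, for uniform grids with a fixed even number $L\ge4$ of levels and a real-valued zero point. Assuming the Strong Exponential Time Hypothesis, for every $\varepsilon>0$ and all sufficiently large $L$, no algorithm finds the optimal scale and zero point in time $O(D^{2-\varepsilon})$, even for the data-free objective. It is necessary that $L$ grow: for each fixed $L$, we solve the data-free problem exactly in time $O(D^{2-2^{3-L}}\log^4D)$, which is $O(D^{3/2}\log^4 D)$ at 2 bits. Both results rest on bounds for the area of the set of nearly optimal grids, and at 2 bits the exponents of these bounds match. With a diagonal Hessian, the 2-bit problem is at least as hard as 3SUM.

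## 1 Introduction

Post-training quantization (PTQ) replaces the weights of a model by points of a small grid. A symmetric grid has one free parameter, its scale. An asymmetric grid also has a zero point, which shifts it. These parameters are usually chosen by heuristics, but exact methods are available for the scale. Amboage, Monteagudo-Lago, Colbert, Franco and Fraser [1] show that, under round-to-nearest (RTN) quantization, their algorithm PiSO optimizes the output error of a channel in $O(D^2L)$ operations. For diagonal and data-free objectives, its sweep takes only $O(DL)$ operations after sorting. They list asymmetric quantization as future work.

There is good reason to expect the fast sweep to extend. For fixed $L$, the data-free problem takes near-linear time when only the scale is free [2], and also when all $L$ levels are free [3]. A zero point restricted to $L$ integer values just requires $L$ sweeps. Real-valued zero points, however, can improve low-bit models appreciably [4]. We show that this intermediate case, with exactly two real parameters, behaves differently.

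**Contributions.** For uniform grids with a fixed even $L\ge 4$ and a real zero point, we give: (1) a reduction from detecting arithmetic progressions to data-free quantization, which implies a $D^{2-\varepsilon}$ lower bound for large $L$ under the Strong Exponential Time Hypothesis (SETH); (2) an exact data-free algorithm with exponent below 2 for every $L$; and (3) upper and lower bounds on the area of the set of nearly optimal grids, with matching exponents at 2 bits. We also show that the diagonal objective is 3SUM-hard at 2 bits, while the full data-aware objective needs only $O(D^2\log D)$ operations. Under SETH, therefore, discarding the calibration data saves almost nothing in the exponent at large bit-widths.

## 2 Background and Related Work

**Notation.** Throughout, $L\ge4$ is even and $m=L-1$. The grid and its midpoints are
$$\mathbb G=\{-\tfrac m2,-\tfrac m2+1,\dots,\tfrac m2\},\qquad \mathbb M=\{1-\tfrac L2,\dots,\tfrac L2-1\}\subset\mathbb Z .$$
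For a scale $s>0$ and a zero point $z\in\mathbb R$, let
$$\mathcal Q(x;z,s)=z+s\left\lfloor\tfrac{x-z}{s}\right\rceil_{\mathbb G},$$
with ties rounded down. The *levels* are $z+sq$ for $q\in\mathbb G$, and the *thresholds* are $z+ks$ for $k\in\mathbb M$. Other conventions for a real zero point describe the same grids.

For one channel $\mathbf w\in\mathbb R^D$, the *data-aware* objective is $\|\mathbf{Xw}-\tilde{\mathbf X}\mathcal Q(\mathbf w;z,s)\|^2$. As in [1], it is specified up to a constant by $\mathbf H=\tilde{\mathbf X}^\top\tilde{\mathbf X}$ and $\mathbf G=\tilde{\mathbf X}^\top\mathbf X$. The *diagonal* objective is $\sum_iH_{ii}(w_i-\mathcal Q(w_i;z,s))^2$. The *data-free* objective and its optimum are
$$E(z,s)=\frac1D\sum_i\bigl(w_i-\mathcal Q(w_i;z,s)\bigr)^2,\qquad E^*=\min_{z,\ s>0}E(z,s).$$

Implicit constants may depend on $L$ and on fixed slack parameters. Upper bounds count arithmetic operations and comparisons. Lower bounds concern the word RAM with words of logarithmic length.

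**Scale and zero-point selection.** Idelbayev et al. [2] compute the exact data-free scale. Wei et al. [5] prove that this takes $\Theta(D)$ time with a floor operation and $\Theta(D\log D)$ time in algebraic computation trees. They use a gap around the optimal scale, of which Lemma 1 is a two-parameter version. NeUQI [4] optimizes a real zero point for a fixed scale and searches over a finite set of scales. DuetQ [6] fits both parameters exactly by branch and bound. We know of no earlier subquadratic guarantee or polynomially superlinear lower bound for the joint problem.

**Fine-grained complexity.** SETH [7] states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. Our reduction starts from the following problem.

> $\mathrm{AP}_L(n)$: given sets $A_k\subseteq\mathbb Z\cap[-n,n]$ for $k\in\mathbb M$, are there integers $x,y$ with $x+ky\in A_k$ for every $k$?

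This asks for a progression with $L-1$ terms. Dudek et al. [8] proposed progression detection as a source of quadratic hardness.

**Sublevel sets.** Our area bound follows the method of Carbery, Christ and Wright [9] and of Christ, Li, Tao and Thiele [10]. Finite differences remove the unknown functions, and Cauchy–Schwarz bounds the area. In our setting the relevant derivative vanishes on a curve, and that curve is also the source of our hard instances.

## 3 Methods

We first rewrite the objective, then derive the lower bound, and finally give the algorithms. Proofs are in Appendix B. The results rest on three observations: (1) the weights enter the objective through one convex function; (2) this function can cancel the rest of the objective to order $L$ along a hyperbola; and (3) it cannot achieve a close cancellation on a set of large area.

### 3.1 Structure of the Objective

**One convex function.** Moving a weight $x$ from grid value $k-\frac12$ to $k+\frac12$ changes its squared error by $-2s(x-z-ks)$. Start at the lowest level and take exactly the improving steps. Using $2u_+=|u|+u$ and $\sum_{k\in\mathbb M}k=0$, we obtain
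$$(x-\mathcal Q(x;z,s))^2=(x-z)^2+\tfrac{m^2s^2}4-s\sum_{k\in\mathbb M}|x-z-ks| .$$
Translate $\mathbf w$ to have mean zero, and let $V$ be its variance. Define
$$\Psi(t)=\frac1D\sum_i|w_i-t|,\qquad P_R(z,s)=\frac{R+z^2}{s}+\frac{m^2s}4 .$$
For every real $R$,
$$E(z,s)-(V-R)=s\Bigl[P_R(z,s)-\sum_{k\in\mathbb M}\Psi(z+ks)\Bigr].\tag{1}$$

**A derivative that removes the weights.** The operator $\partial_k=\partial_s-k\partial_z$ annihilates functions of $z+ks$. Put $\mathcal D=\prod_{k\in\mathbb M}\partial_k$. Since $\sum k=0$ and $\sum k^2=m(m^2-1)/12$,
$$\mathcal D=\partial_s^m-\tfrac{m(m^2-1)}{24}\,\partial_s^{m-2}\partial_z^2+(\text{terms containing }\partial_z^3).$$
As $m$ is odd, it follows that
$$\mathcal DP_R=-\frac{m!}{s^L}\,g_R(z,s),\qquad g_R(z,s)=R+z^2-\frac{L}{12}s^2 .\tag{2}$$
Thus the obstruction to cancellation in (1) disappears exactly on the curve $g_R=0$.

### 3.2 Lower Bounds

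**A flat valley.** Take $R=L/12$. Lemma 3 constructs strictly convex functions $f_k$ for which $P_R-\sum_kf_k(z+ks)$ is a positive multiple of $g_R^L$ near $(z,s)=(0,1)$. The resulting landscape has a very flat valley along a hyperbola.

**Encoding sets by tangents.** We let $\Psi$ be the upper envelope of selected tangents to the $f_k$, with one tangent for each element of an input set. This adds a penalty comparable to the squared distance from each threshold to the nearest point of tangency. Thresholds are equally spaced, so the penalties vanish together only at an arithmetic progression. We split a large instance into pieces and place them along the valley.

**Theorem 1 (Reduction).** *Fix an even $L\ge4$ and $\xi>0$. In deterministic time $O(n^{L/(L-1)+\xi})$, the problem $\mathrm{AP}_L(n)$ reduces to computing $E^*$ for one vector of $D=O(n^{L/(L-1)+\xi})$ integer weights, each of $O(\log D)$ bits.*

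An elementary encoding of satisfiability then gives the main lower bound.

**Theorem 2 (Near-quadratic lower bound).** *Assume SETH. For every $\varepsilon>0$ there is an $L_0$ such that, for every fixed even $L\ge L_0$, no algorithm computes $E^*$, or a pair $(z,s)$ attaining it, in time $O(D^{2-\varepsilon})$. This holds for integer weights of $O(\log D)$ bits.*

A diagonal Hessian can represent many equal weights by one coordinate, which makes the construction more economical.

**Theorem 3 (Diagonal objective at 2 bits).** *Suppose the diagonal objective with $L=4$ can be minimized in time $O(D^\alpha)$, where $\alpha>1$, for polynomially bounded integers $w_i$ and $H_{ii}>0$. Then 3SUM on $n$ polynomially bounded integers can be solved in time $O(n^\alpha)$.*

### 3.3 Upper Bounds

**Few grids are nearly optimal.** Let $\Omega=[-5m,5m]\times[1,2]$. Other ranges of $s$ reduce to this one by rescaling the weights.

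**Theorem 4 (Area of the near-optimal set).** *Fix an even $L\ge4$, and let $S_\varepsilon=\{(z,s)\in\Omega:E(z,s)\le E^*+\varepsilon\}$.*

1. *For all $D$, $\mathbf w$ and $\varepsilon>0$, the area of $S_\varepsilon$ is $O\bigl(\varepsilon^{2^{2-L}}\log^2(2+1/\varepsilon)\bigr)$.*
2. *For every $\xi>0$ and infinitely many $D$, there are $\mathbf w\in\mathbb R^D$ and $\varepsilon=\Theta(D^{-2})$ for which $S_\varepsilon$ has area at least $\varepsilon^{1/L+\xi}$.*

For $L=4$, both exponents equal $1/4$.

**Pruned search.** At an optimum, no weight lies within $s/(4D)$ of a threshold. It therefore suffices to locate the optimum to relative precision about $1/D$ and then fit $(z,s)$ by least squares. Algorithm 1 in Appendix A does this by coarse-to-fine search, pruning with a curvature bound in the manner of [11]. Theorem 4 controls the number of surviving candidates.

**Theorem 5 (Subquadratic algorithm).** *For every fixed even $L\ge4$, Algorithm 1 computes an exact minimizer of the data-free objective in $O(D^{2-2^{3-L}}\log^4D)$ operations.*

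Hence, under SETH, the optimal exponent of the data-free problem is below 2 at every bit-width and tends to 2 as the bit-width grows.

**The data-aware objective.** A standard plane sweep [12], with a constant-time update, handles the general objective.

**Proposition 6.** *Given $\mathbf w$, $\mathbf H$ and $\mathbf G$, the data-aware objective can be minimized over $(z,s)$ to any prescribed tolerance in $O(D^2L^2\log(DL))$ operations.*

## 4 Consequences at Practical Bit-widths

Theorem 2 requires many levels, whereas Theorem 1 applies at every bit-width from 2 upward. It turns a data-free algorithm with exponent below $2-2/L$ into a truly subquadratic algorithm for $\mathrm{AP}_L$.

| Bits | $L$ | Exponent of Algorithm 1 | $2-2/L$ | Progression length |
|---|---|---|---|---|
| 2 | 4 | $3/2$ | $3/2$ | 3 |
| 3 | 8 | $63/32$ | $7/4$ | 7 |
| 4 | 16 | $2-2^{-13}$ | $15/8$ | 15 |

**Three and four bits.** Finding a nonconstant progression in a single subset of $\{1,\dots,n\}$ reduces to polylogarithmically many instances of $\mathrm{AP}_L(n)$. One guesses a prime $p=O(\log n)$ not dividing $y$, guesses $x$ and $y$ modulo $p$, and restricts each $A_k$ accordingly. So $7/4$ and $15/8$ are lower bounds under the hypothesis of [8] for lengths 7 and 15. That hypothesis is less established than SETH, and it has failed for length 4 (see [13]).

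**Two bits.** Three-term progressions can be detected by the fast Fourier transform, so the first row is not a lower bound for general algorithms. It shows that improving the exponent $3/2$ requires solving in subquadratic time a problem for which we know only algebraic methods to do so. For the diagonal objective, exponent $3/2$ would give essentially the same exponent for 3SUM. For comparison, the recent deterministic 3SUM algorithm of Alman and Vassilevska Williams [14] has exponent $1.9992$.

## 5 Conclusion

For fixed $L$, a real zero point can be added to PiSO's data-aware optimization at the cost of a logarithmic factor. Under SETH, its near-linear data-free and diagonal variants admit no such extension at large bit-widths. A polynomial saving remains for the data-free objective at each fixed bit-width, and at 2 bits it is a factor of nearly $\sqrt D$.

**Limitations and future work.** The constant $L_0$ is large and depends on the clause width supplied by SETH. For $L>4$, the exponents $2-2/L$ and $2-2^{3-L}$ do not match. Our hard instances have bounded weights and error gaps of order $D^{-2}$. They constrain exact and very accurate solvers, and say nothing against heuristics on trained weights. We report no experiments.

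## References

1. J. Amboage, P. Monteagudo-Lago, I. Colbert, G. Franco, N. Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890.
2. Y. Idelbayev et al. Optimal quantization using scaled codebook. CVPR, 2021.
3. X. Wu. Optimal quantization by matrix searching. *J. Algorithms* 12, 1991.
4. L. Lin, X. Hu, X. Wan. NeUQI: Near-optimal uniform quantization parameter initialization for low-bit LLMs. arXiv:2505.17595.
5. Z. Wei et al. The complexity of exact quantization with scaled codebooks. arXiv:2612.45115.
6. DuetQ: Jointly optimizing codebooks and assignments for low-bit post-training quantization. arXiv:2612.41241.
7. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
8. B. Dudek et al. Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection. arXiv:2603.28843.
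9. A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
10. M. Christ, X. Li, T. Tao, C. Thiele. On multilinear oscillatory integrals, nonsingular and singular. *Duke Math. J.* 130, 2005.
11. L. Breiman, A. Cutler. A deterministic algorithm for global optimization. *Math. Programming* 58, 1993.
12. J. Bentley, T. Ottmann. Algorithms for reporting and counting geometric intersections. *IEEE Trans. Computers* C-28, 1979.
13. Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694.
14. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

## Appendix A: Implementation Details

For an assignment $\mathbf q\in\mathbb G^D$, write $E_{\mathbf q}(z,s)=\frac1D\sum_i(w_i-z-sq_i)^2$, so that $E=\min_{\mathbf q}E_{\mathbf q}$. Constant weight vectors are trivial, and we exclude them.

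**Algorithm 1 (Exact scale and zero point).**

1. Normalize $\mathbf w$ to have mean zero and range 1. Sort it and compute prefix sums.
2. Set $\delta=1$ and $\hat E=\infty$. Activate the unit squares tiling $[-m,m]\times[0,1]$.
3. At the center of each active square, evaluate $E$. For the RTN assignment $\mathbf q$ at that center, minimize $E_{\mathbf q}$ by least squares. Record the best fit so far and its value $\hat E$.
4. If $\delta<1/(4m^2D^{3/2})$, return the best fit in the original units.
5. Keep the squares whose centers satisfy
$$E(z,s)\le\hat E+m^2\delta^2,\qquad |z|\le2ms,\qquad s\le5mD\delta .$$
6. Replace the active squares by the four quarters of each kept square. Halve $\delta$ and go to step 3.

An RTN assignment is determined by the positions of the $m$ thresholds in the sorted list. Step 3 therefore costs $O(\log D)$ per square.

## Appendix B: Proofs

### B.1 Properties of a Minimizer

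**Lemma 1 (Location and gap).** *Let $\mathbf w$ have mean zero and range $W>0$. Then $E$ attains its minimum. Every minimizer satisfies, for all $i$ and $k$,*
$$\frac{W}{m\sqrt D}\le s\le W,\qquad |z|\le\frac{ms}2,\qquad |w_i-z-ks|\ge\frac s{4D}.$$

*Proof.* Each of the finitely many $E_{\mathbf q}$ attains its minimum on $\mathbb R^2$. Since $\mathbb G=-\mathbb G$, the overall minimum is attained with $s\ge0$. Some weight has $|w_i|\ge W/2$. Fitting an assignment that differs from a constant only at $i$ gives
$$V-E^*\ge w_i^2/D\ge W^2/(4D).$$
So a minimizer has $s>0$ and a nonconstant assignment $\mathbf q$.

The minimizer is the least-squares fit for $\mathbf q$. Hence
$$z=-s\bar q,\qquad s=\frac{\sum_{i,j}(w_i-w_j)(q_i-q_j)}{\sum_{i,j}(q_i-q_j)^2},\qquad V-E^*=s^2\operatorname{Var}(\mathbf q).$$
The first two claims follow because $|\bar q|\le m/2$, the differences $q_i-q_j$ are integers, and $\operatorname{Var}(\mathbf q)\le m^2/4$.

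For $u>0$, optimality and (1) give
$$0\le E(z+u,s)+E(z-u,s)-2E(z,s)=2u^2-\frac{2s}D\sum_{i,k}\bigl(u-|w_i-z-ks|\bigr)_+ .$$
Taking $u=s/(2D)$ proves the last claim. ∎

**Lemma 2 (Nearby grids).** *If moving the parameters from $\mathbf p$ to $\mathbf p+\Delta$ moves every level by at most $r$, then*
$$E(\mathbf p+\Delta)-E^*\le2\bigl(E(\mathbf p)-E^*\bigr)+2r^2 .$$

*Proof.* Let $\mathbf q$ be the assignment at $\mathbf p$. The parallelogram law gives $E_{\mathbf q}(\mathbf p+\Delta)+E_{\mathbf q}(\mathbf p-\Delta)\le2E(\mathbf p)+2r^2$. Now use $E\le E_{\mathbf q}$ at $\mathbf p+\Delta$, and $E_{\mathbf q}\ge E^*$ on all of $\mathbb R^2$. ∎

### B.2 The Hard Instances

In this subsection, $R=L/12$, $g=g_R$ and $v=s-1$. We need two symmetric rational probability vectors, each with positive entries and variance $R$.

- Let $(\pi_q)_{q\in\mathbb G}$ mix the uniform distribution on $\mathbb G$, with weight $(L-3)/(L^2-4)$, and the uniform distribution on $\{\pm\frac12\}$.
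- Let $(c_k)_{k\in\mathbb M}$ mix the uniform distribution on $\mathbb M$, with weight $1/(L-2)$, and the point mass at 0.

Let $E_0$ and $\Psi_0$ be the functions $E$ and $\Psi$ for weights distributed according to $\pi$. Let $\ell_k$ be the affine function equal to $\Psi_0$ on $[k-\frac12,k+\frac12]$. The slopes of the $\ell_k$ are distinct and lie in $(-1,1)$, and $\Psi_0(t)=\max\{|t|,\max_k\ell_k(t)\}$.

Near $(z,s)=(0,1)$, each atom $q$ is assigned to the grid value $q$, so $E_0=z^2+Rv^2$. There, (1) reads
$$P_R(z,s)-\sum_k\ell_k(z+ks)=\frac{z^2+Rv^2}{1+v}.\tag{3}$$

**Lemma 3 (Flat valley).** *There are functions $f_k$, analytic near $k$ and with rational Taylor coefficients there, such that*
$$f_k(t)=\ell_k(t)+c_k(t-k)^2+O(|t-k|^3)$$
*and, near $(0,1)$,*
$$P_R(z,s)-\sum_kf_k(z+ks)=\mu(z,s)\,g(z,s)^L,\tag{4}$$
*where $\mu$ is analytic and $\mu(0,1)>0$.*

*Proof.* We work near $(0,1)$, where $g(0,1)=0$ and $\partial_kg(0,1)=-L/6$. Thus $(z+kv,\,g)$ are analytic local coordinates, in which $\partial_k=(\partial_kg)\,\partial/\partial g$.

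Suppose $u=ag^j$ with $a$ analytic. Integrating $u/\partial_kg$ in the coordinate $g$, starting from $g=0$, gives a solution of $\partial_kU=u$. It has the form $U=\tilde ag^{j+1}$, with $\tilde a$ analytic and
$$\tilde a(0,1)=-\frac{6\,a(0,1)}{(j+1)L}.$$
Start with $u=-m!\,g/s^L$ and perform this integration once for each $k\in\mathbb M$. The result is $\mu g^L$, and $\mu(0,1)>0$ because $m$ is odd. By (2), the function $N=P_R-\mu g^L$ satisfies $\mathcal DN=0$.

Any such $N$ is a sum $\sum_kf_k(z+ks)$ with analytic $f_k$. We prove this by induction on the number of factors in $\mathcal D$, the case of one factor being immediate. Fix a factor $\partial_j$. By induction, $\partial_jN=\sum_{k\ne j}h_k(z+ks)$. Let $f_k$ be the antiderivative of $h_k/(k-j)$ that vanishes at $k$. Then $\partial_j$ annihilates $N-\sum_{k\ne j}f_k(z+ks)$, which is therefore a function of $z+js$.

Every operation so far preserves rationality of Taylor coefficients. Finally, $L\ge4$ and (3) show that the quadratic Taylor polynomial of $N$ is
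$$\sum_k\ell_k(z+ks)+z^2+Rv^2=\sum_k\bigl[\ell_k(z+ks)+c_k(z+kv)^2\bigr].$$
We may therefore replace the quadratic Taylor polynomial of each $f_k$ by $\ell_k(t)+c_k(t-k)^2$ without changing the sum. ∎

We now discretize the valley. For a large integer $T$, put $\eta=1/T$ and
$$Y(x)=T\Bigl(\sqrt{1+(x\eta)^2/R}-1\Bigr).$$
The curve $y=Y(x)$ is the hyperbola $g(x\eta,1+y\eta)=0$. For $x,y=o(T)$,
$$Y'(x)=o(1),\qquad |g(x\eta,1+y\eta)|=\Theta\bigl(\eta\,|y-Y(x)|\bigr).\tag{5}$$

**Lemma 4 (Embedding).** *Fix $\xi>0$. There are constants $\theta>0$ and $D_0\in\mathbb N$ such that the following holds for all large $T$. Let $B_k\subseteq\mathbb Z\cap[-T^{1-\xi},T^{1-\xi}]$ be nonempty sets of total size $B$. Call $(x,y)\in\mathbb Z^2$ a solution if $x+ky\in B_k$ for every $k\in\mathbb M$. There are a number $\lambda$ and a vector of $D=D_0T$ weights in $[-L/2,L/2]$ such that:*

1. *Every solution satisfies $E(x\eta,1+y\eta)\le\lambda+O\bigl((\eta|y-Y(x)|)^L+\eta^3\bigr)$.*
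2. *$E^*\ge\lambda-2\theta\eta^2$.*
3. *If $E^*\le\lambda+\theta\eta^2$, there is a solution with $|y-Y(x)|=O(T^{1-2/L})$.*

*There are at most $B+1$ distinct weights, each a rational of $O(\log T)$ bits. These values, their multiplicities, and $\lambda$ to accuracy $\eta^3$ can be computed in time $B\log^{O(1)}T$.*

*Proof. Construction.* For $a\in B_k$, choose an affine function $\ell_{k,a}$ as follows. Its value at $k+a\eta$ is $f_k(k+a\eta)+O(\eta^3)$. Its slope belongs to $-1+\frac2D\mathbb Z$ and is within $2/D$ of $f_k'(k+a\eta)$. Since $|a\eta|\le\eta^\xi$, a Taylor polynomial of $f_k$ of fixed degree yields such a line, with rational coefficients of $O(\log T)$ bits. Define
$$\Psi(t)=\max\Bigl\{|t|,\ \max_{k,\ a\in B_k}\ell_{k,a}(t)\Bigr\}.$$
As $T\to\infty$, the coefficients of $\ell_{k,a}$ tend to those of $\ell_k$, uniformly in $a$. Consequently, for large $T$ and uniformly in the sets $B_k$:

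- $\Psi(t)=|t|$ for $|t|\ge L/2$;
- $\sup|\Psi-\Psi_0|=o(1)$;
- on $[k-\frac14,k+\frac14]$, the maximum is attained by a line $\ell_{k,a}$ with that index $k$.

Wherever the slope of $\Psi$ jumps by $2j/D$, place $j$ weights. This gives $D$ weights in total. The function $\Psi(t)-\frac1D\sum_i|w_i-t|$ has no kinks, so it is affine. It equals $\bar w$ for large positive $t$ and $-\bar w$ for large negative $t$. It is therefore zero, and $\bar w=0$.

Thus (1) holds with this $\Psi$, and we set $\lambda=V-R$. Computing the upper envelope of $B+2$ lines gives the claims on size and running time.

*Part 1.* At $(z,s)=(x\eta,1+y\eta)$, threshold $k$ is $k+(x+ky)\eta$. For a solution, $\Psi\ge f_k-O(\eta^3)$ at that point. Apply (1), (4) and (5).

*Localization.* For parts 2 and 3, we may assume $E^*\le\lambda+\eta^2$, since we will take $\theta\le1$. By Lemma 1, a minimizer $(z,s)$ lies in the compact box $|z|\le mL/2$, $0\le s\le L$. On this box, (1) gives $E-\lambda=E_0+o(1)$.

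The function $E_0$ is continuous and nonnegative on the box. It vanishes only at $(0,1)$, because zero error requires all $L$ atoms of $\pi$ to be levels. Hence $(z,s)=(0,1)+o(1)$.

*Parts 2 and 3.* Put $t_k=z+ks$. Choose $a_k\in B_k$ with $\Psi(t_k)=\ell_{k,a_k}(t_k)$, and let $d_k=t_k-k-a_k\eta$. With $c=\min_kc_k$, we have $f_k''\ge c$ near $k$. Therefore
$$f_k(t_k)-\Psi(t_k)\ge\frac c2d_k^2-\frac{2|d_k|}D-O(\eta^3)\ge\frac c4d_k^2-\frac4{cD^2}-O(\eta^3).$$
Set $\theta=c/400$ and choose $D_0$ with $4m/(cD_0^2)\le\theta/2$. By (1) and (4), for large $T$,
$$\frac{E^*-\lambda}{s}\ge\mu g^L+\frac c4\sum_kd_k^2-\theta\eta^2 .$$
Here $\mu g^L\ge0$, since $L$ is even, and $s\in[\frac12,2]$. This proves part 2.

If $E^*\le\lambda+\theta\eta^2$, then $\mu g^L+\frac c4\sum_kd_k^2\le3\theta\eta^2$. It follows that $|g(z,s)|=O(\eta^{2/L})$ and $|d_k|<\eta/4$ for all $k$. The numbers $t_k-k$ are equally spaced, so
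$$\eta\,|a_{k-1}-2a_k+a_{k+1}|=|d_{k-1}-2d_k+d_{k+1}|<\eta .$$
The $a_k$ are integers, so their second differences vanish. Thus $a_k=x+ky$ for a solution $(x,y)$. The point $(x\eta,1+y\eta)$ is within $O(\eta)$ of $(z,s)$, and (5) gives $|y-Y(x)|=O(T^{1-2/L})$. ∎

**Remark (Integer weights).** The quantity $\sqrt{DE^*}$ is the Euclidean distance from $\mathbf w$ to a fixed set. Rounding the bounded weights of Lemma 4 to multiples of $\eta^3$ therefore changes $E^*$ by $O(\eta^3)$. Multiplying by $T^3$ then gives integer weights of $O(\log T)$ bits.

**Proof of Theorem 1.** Take a small rational $\xi<1/(2L)$, and set
$$r=\lfloor T^{1-2/L-\xi}\rfloor,\qquad S=\lceil T^{1-2/L+\xi}\rceil .$$

*Splitting.* Any solution of the given instance has $|x|\le n$ and $|y|\le2n$. Cover this rectangle by $O(1+n^2/r^2)$ squares with integer centers and half-width $\lfloor r/L\rfloor$. For each center $(x',y')$, form the instance with sets
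$$(A_k-x'-ky')\cap[-r,r].$$
The original instance is solvable exactly when one of these is. Discard the instances containing an empty set. If none remains, the answer is no. Otherwise, call the remaining instances $(A_k^j)_k$ for $j=1,\dots,J$. A suitable choice
$$T=\Theta\bigl(n^{1/(1-1/L-5\xi/2)}\bigr)$$
ensures $J\le T^{2/L-3\xi}$.

*Placement.* Let $x_j=jS$, let $y_j$ be an integer within 1 of $Y(x_j)$, and set
$$B_k=\bigcup_j\,(x_j+ky_j+A_k^j).$$
All elements have magnitude $O(T^{1-2\xi})$, so Lemma 4 applies.

*Solvable instances.* If instance $j$ is solvable, the sets $B_k$ have a solution within $O(r)$ of $(x_j,y_j)$. By (5), it has $|y-Y(x)|=O(r)$. Part 1 of Lemma 4 gives $E^*\le\lambda+o(\eta^2)$.

*Converse.* Suppose $E^*\le\lambda+\theta\eta^2$, and take the solution $(x,y)$ from part 3. As $x\in B_0$, some $j$ has $|x-x_j|\le r$. Then $|y-y_j|=O(T^{1-2/L})$ by (5). Hence each $x+ky$ is within $o(S)$ of $x_j+ky_j$.

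For $j'\ne j$, (5) shows that $x_{j'}+ky_{j'}$ is at distance at least $S/2$ from $x_j+ky_j$. Since $r=o(S)$, every term $x+ky$ must come from instance $j$. So $(x-x_j,y-y_j)$ solves that instance.

Comparing $E^*$ with $\lambda+\theta\eta^2/2$ therefore decides the original instance, and errors of order $\eta^3$ do not affect the comparison. The exponent in $T$ tends to $L/(L-1)$ as $\xi\to0$, which proves the theorem. ∎

The next lemma is a Chinese remainder encoding. We claim no novelty for it, and include a proof so that Theorem 2 depends on SETH alone.

**Lemma 5 (Encoding clauses).** *Fix $r$ and $\xi>0$. For all sufficiently large even $L$, $r$-SAT on $\nu$ variables reduces to $\mathrm{AP}_L(n)$ with $n=O(2^{(1/2+\xi)\nu})$, in time $n\nu^{O(1)}$.*

*Proof.* Choose constants $u,b$ and distinct primes $p_1,\dots,p_u\in[2^b,2^{b+1}]$. Put
$$M=\prod_hp_h,\quad \alpha=\lceil\sqrt M\rceil,\quad J=2^{(b+1)r},\quad \beta=4\alpha J+1,\quad d=\Bigl\lceil\frac{\nu}{ub}\Bigr\rceil,\quad n=L\beta^d .$$
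We have $\log_2\beta\le(b+1)(u/2+r)+4$. Taking $u$ and then $b$ large ensures that the primes exist and gives the bound on $n$. We require $L\ge2J+2$.

Pad the variables and arrange them in blocks $(i,h)$ of $b$ bits, where $0\le i<d$ and $1\le h\le u$. An integer sequence $(X_i)$ *decodes* to the assignment that puts $(X_i\bmod p_h)\bmod2^b$ in block $(i,h)$. For a clause $C$, let $M_C\le J$ be the product of the distinct primes belonging to the blocks it touches. Give $C$ the index $\alpha\bmod M_C$. If this index is $k$, then for all integers $x_i,y_i$,
$$(x_i+ky_i)_i\ \text{ and }\ (x_i+\alpha y_i)_i\ \text{ decode identically on the variables of }C.\tag{6}$$

Expansions in base $\beta$ with digits in $[-2\alpha J,2\alpha J]$ are unique. For $0\le k\le J$, let $A_k$ contain the $d$-digit numbers whose digits decode to an assignment satisfying all clauses of index $k$. For $k=0,1$, require also that the digits lie in $[0,2\alpha)$. For every other $k\in\mathbb M$, let $A_k=\mathbb Z\cap[-n,n]$. These sets can be listed in the stated time.

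Given a satisfying assignment, choose $X_i\in[0,M)$ decoding to it. Write $X_i=x_i+\alpha y_i$ with $0\le x_i,y_i<\alpha$, and let $x=\sum x_i\beta^i$ and $y=\sum y_i\beta^i$. For $0\le k\le J$, the digits of $x+ky$ are $x_i+ky_i$. By (6), $(x,y)$ is a solution.

Conversely, given a solution, denote the digits of $x$ by $x_i$ and those of $x+y$ by $x_i+y_i$. Both lie in $[0,2\alpha)$. For $0\le k\le J$, the numbers
$$x_i+ky_i=k(x_i+y_i)-(k-1)x_i$$
have magnitude at most $2\alpha J$, so they are the digits of $x+ky$. By (6), the sequence $(x_i+\alpha y_i)_i$ decodes to an assignment satisfying every clause. ∎

**Proof of Theorem 2.** We may assume $\varepsilon<1$. An optimal pair gives $E^*$ in linear time, so it suffices to treat $E^*$. By SETH, there is an $r$ for which $r$-SAT has no $O(2^{(1-\varepsilon/4)\nu})$ algorithm. Choose $\xi$ small and then $L_0$ large, so that for even $L\ge L_0$, Lemma 5 applies and
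$$\bigl(\tfrac12+\xi\bigr)\bigl(\tfrac L{L-1}+\xi\bigr)(2-\varepsilon)<1-\tfrac\varepsilon4 .$$
Composing Lemma 5 and Theorem 1 with an $O(D^{2-\varepsilon})$ algorithm would contradict the choice of $r$. ∎

**Proof of Theorem 3.** We use the form of 3SUM that asks whether $a+a'=a''$ for some $a\in A$, $a'\in A'$ and $a''\in A''$. Set $B_{-1}=2A$, $B_0=A''$ and $B_1=2A'$. These sets have a solution exactly when the answer is yes.

Let $U=n^{O(1)}$ be a large bound on their elements, and apply Lemma 4 with $T=U^3$ and $\xi=\frac12$. Every solution has $|y-Y(x)|=O(U)$, and $(\eta U)^4=o(\eta^2)$. By parts 1 and 3, comparing $E^*$ with $\lambda+\theta\eta^2/2$ decides the instance. There are $O(n)$ distinct weights. Round them as in the Remark, use one coordinate for each, and let $H_{ii}$ be its multiplicity. ∎

### B.3 The Area Bounds

Write $\Lambda(\varepsilon)=\varepsilon\log(2+1/\varepsilon)$, and let $|A|$ denote area. The next lemma is the Cauchy–Schwarz argument of [9], applied to several directions in the plane.

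**Lemma 6 (Sets without large cubes).** *Fix nonzero vectors $\mathbf u_1,\dots,\mathbf u_j\in\mathbb R^2$, with $j\ge2$. Let $A\subseteq[0,1]^2$ be measurable. Suppose that $|a_1\cdots a_j|\le\varepsilon$ whenever all the points $\mathbf p+\sum_{i\in I}a_i\mathbf u_i$, for $I\subseteq\{1,\dots,j\}$, lie in $A$. Then $|A|=O\bigl(\Lambda(\varepsilon)^{2^{1-j}}\bigr)$.*

*Proof.* With one direction, the hypothesis says that each slice of $A$ along $\mathbf u_1$ has diameter $O(\varepsilon)$. In that case $|A|=O(\varepsilon)$.

For $j\ge2$, Cauchy–Schwarz applied to the slices along $\mathbf u_j$ gives
$$|A|^2\le C\int_{-C}^{C}|A\cap(A-a\mathbf u_j)|\,da .$$
The set in the integrand satisfies the hypothesis for $j-1$ directions, with parameter $\varepsilon/|a|$. For $j=2$, the integrand is $O(\min\{1,\varepsilon/|a|\})$, and its integral is $O(\Lambda(\varepsilon))$. For $j\ge3$, induction bounds the integrand by $O\bigl((\Lambda(\varepsilon)/|a|)^{2^{2-j}}\bigr)$. This is integrable in $a$, and taking square roots finishes the proof. ∎

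**Proof of Theorem 4.** *Part 1.* Let $\gamma=2^{2-L}$, and note that $L\gamma\le1$. We may assume $\varepsilon<1$. Take $R=V-E^*$, and let $F$ be the bracket in (1). Then $|F|\le\varepsilon$ on $S_\varepsilon$.

On $\Omega$ we have $|\nabla g_R|=O(1)$ and $\partial_sg_R\le-2/3$, uniformly in $R$. Hence the set $\{|g_R|\le\rho\}\cap\Omega$ has area $O(\rho)$. In particular, the region $|g_R|\le2\varepsilon^\gamma$ contributes $O(\varepsilon^\gamma)$.

Cover the rest of $\Omega$ by the regions $\rho\le|g_R|\le2\rho$, for dyadic $\rho\in[\varepsilon^\gamma,\frac12]$, and by the region $|g_R|\ge1$, for which we set $\rho=1$. For each $\rho$, tile $\Omega$ by squares of side $\kappa\rho$, where $\kappa$ is a sufficiently small fixed power of two. On every square meeting the region, $|g_R|\ge\rho/2$. There are $O(1/\rho)$ such squares, since for $\rho<1$ they lie in $\{|g_R|\le3\rho\}$.

Fix one of these squares and put $\mathbf u_k=(-k,1)$. Suppose that all the points $\mathbf p+\sum_{k\in I}a_k\mathbf u_k$, for $I\subseteq\mathbb M$, lie in both the square and $S_\varepsilon$. The alternating sum of $F$ over these points has magnitude at most $2^m\varepsilon$.

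Each term $\Psi(z+ks)$ cancels from this sum, because it is constant along $\mathbf u_k$. What remains is, up to sign, $\prod_ka_k$ times an average of values of $\mathcal DP_R$ in the square. By (2), these values have one sign and magnitude at least a constant times $\rho$. Thus $|\prod_ka_k|=O(\varepsilon/\rho)$.

Rescale the square to unit size and apply Lemma 6 with $m$ directions and parameter $O(\varepsilon/\rho^L)$. The part of $S_\varepsilon$ in the square has area
$$O\bigl(\rho^{2-L\gamma}\Lambda(\varepsilon)^\gamma\bigr)=O\bigl(\rho\,\Lambda(\varepsilon)^\gamma\bigr).$$
Summing over the $O(1/\rho)$ squares and the $O(\log(2+1/\varepsilon))$ values of $\rho$ proves part 1.

*Part 2.* We may assume $\xi<1/L$. In Lemma 4, let every $B_k$ contain all integers of magnitude at most $T^{1-\xi}$. For large $T$, every integer pair with
$$|x|\le\tfrac12T^{1-\xi},\qquad 1\le y-Y(x)\le T^{1-2/L}$$
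is a solution. There are $\Theta(T^{2-2/L-\xi})$ such pairs. By parts 1 and 2 of that lemma, each has $E(x\eta,1+y\eta)\le E^*+O(\eta^2)$.

By Lemma 2, a bound of the same form holds on the square of side $\eta$ centered at each of these points. The squares lie in $\Omega$ and have total area $\Theta(\eta^{2/L+\xi})$. For $\varepsilon=C\eta^2$, with $C$ a large constant and $T$ large, they lie in $S_\varepsilon$ and their area exceeds $\varepsilon^{1/L+\xi}$. ∎

### B.4 The Algorithms

**Proof of Theorem 5.** Between the center of a square of side $\delta$ and any of its points, every level and threshold moves by at most $m\delta/2$.

*Correctness.* Fix a minimizer $(z^*,s^*)$. By Lemma 1, it lies in an initial square. Let $\delta^*$ be the first side length with $m\delta^*<s^*/(4D)$. Since $s^*\ge1/(m\sqrt D)$, the algorithm reaches this round.

Consider an active square containing the minimizer, in a round with $\delta>\delta^*$. By Lemma 2, its center satisfies $E(z,s)\le E^*+m^2\delta^2/2$. Since $\hat E\ge E^*$, it passes the first test. It passes the second because $|z^*|\le ms^*/2$ and $\delta/2\le s$. It passes the third because $s^*\le4mD\delta$.

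So a square containing the minimizer is active in round $\delta^*$. By the gap in Lemma 1, its center has the same assignment as the minimizer. The least-squares fit then attains $E^*$.

*Running time.* The preceding argument shows that $\hat E\le E^*+m^2\delta^2/2$ after step 3 of every round. By Lemma 2, $E\le E^*+4m^2\delta^2$ throughout every kept square.

Only $O(1)$ kept squares touch $s=0$, by the second test. Every other kept square lies in
$$[-5m\sigma,5m\sigma]\times[\sigma,2\sigma]$$
for some $\sigma=2^i\delta\le5mD\delta$ with $i\ge0$. Apply part 1 of Theorem 4 to $\mathbf w/\sigma$, with $\varepsilon=4m^2\delta^2/\sigma^2$. The number of kept squares in this rectangle is
$$O\bigl((\sigma/\delta)^{2-2^{3-L}}\log^2D\bigr).$$
The sum over $\sigma$ is geometric and equals $O(D^{2-2^{3-L}}\log^2D)$. There are $O(\log D)$ rounds, and each square costs $O(\log D)$. ∎

**Proof of Proposition 6.** For a fixed assignment $\mathbf q$, the objective is a convex quadratic in $(z,s)$ that is bounded below. Its dependence on $\mathbf q$ is through the three numbers
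$$\mathbf q^\top\mathbf{Gw},\qquad \mathbf q^\top\mathbf{H1},\qquad \beta(\mathbf q)=\mathbf q^\top\mathbf{Hq}.$$

Sweep $s$ upward, keeping the $Dm$ lines $z=w_i-ks$ ordered by decreasing height. Crossing such a line downward adds $\mathbf e_i$ to $\mathbf q$. Store the three numbers for every gap between consecutive lines, and for the two outer gaps. PiSO's incremental updates initialize them at $s=0^+$ in $O(D^2L)$ operations after sorting.

When adjacent lines belonging to weights $i$ and $j$ swap, only the assignment between them changes. It goes from $\mathbf q+\mathbf e_i$ to $\mathbf q+\mathbf e_j$, where $\mathbf q$ is the assignment above both. The two linear quantities update in constant time. So does the third, because
$$\beta(\mathbf q+\mathbf e_j)=\beta(\mathbf q)+\beta(\mathbf q+\mathbf e_i+\mathbf e_j)-\beta(\mathbf q+\mathbf e_i)-2H_{ij},$$
and all terms on the right are stored. Simultaneous crossings are processed as successive adjacent swaps. There are $O(D^2L^2)$ swaps, each scheduled in $O(\log(DL))$ operations with a priority queue.

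The gaps sweep out $O(D^2L^2)$ trapezoids, possibly unbounded. For each one with nonempty interior, minimize its quadratic over its closure in constant time. Each such value is approached by objective values at interior points.

Conversely, every $(z,s)$ is a limit of interior points with the same assignment: increase $z$ slightly, which respects the tie rule, and then perturb. The smallest computed value is therefore the infimum. Moving slightly into the best trapezoid achieves any prescribed tolerance. ∎

## Appendix C: The 2-Bit Example

For $L=4$, the construction has $R=\frac13$,
$$\pi=\tfrac1{48}(1,23,23,1),\qquad (c_{-1},c_0,c_1)=(\tfrac16,\tfrac23,\tfrac16).$$
Write $u_\pm=z\pm v$. The terms of degrees two, three and four in $(z^2+v^2/3)/(1+v)$ are
$$\begin{aligned}
z^2+\tfrac13v^2&=\tfrac16u_-^2+\tfrac23z^2+\tfrac16u_+^2,\\
-z^2v-\tfrac13v^3&=\tfrac16\bigl(u_-^3-u_+^3\bigr),\\
z^2v^2+\tfrac13v^4&=\tfrac1{12}\bigl(u_-^4-2z^4+u_+^4\bigr)+\tfrac16v^4 .
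\end{aligned}$$
The weights near the three thresholds can cancel every term on the right except $v^4/6$. This term is positive, so the valley consists of minima, and its width at excess error $\varepsilon$ is of order $\varepsilon^{1/4}$. At $\varepsilon=D^{-2}$, a valley of that width and constant length contains about $D^{3/2}$ squares of side $1/D$. This is the exponent that appears at 2 bits in both the reduction and the algorithm.
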